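# Adjusted Diffusion Samplers: $\sqrt{\log(1/\varepsilon)}$ Score Queries, and Exact Sampling below $\sqrt d$

Claude

*Autonomous unpublished manuscript*

## Abstract

Accept–reject steps can remove the discretisation bias of a diffusion sampler using only the score. Lam et al. (2026) gave an exact Barker corrector whose cost is exponential in a bound $C_\star$ on the integrand of a line integral. For $L$-smooth, strongly log-concave data with condition number $\kappa$, they deduced that $\widetilde O(L\kappa\sqrt d(d+\sqrt\kappa)\log^5(1/\varepsilon))$ score queries give total variation error $\varepsilon$. We improve both results. For arbitrary data, an exact Metropolis–Hastings decision takes $O(\sqrt{C_\star}\log(2+C_\star))$ expected queries. In the log-concave setting, error $\varepsilon$ takes $\widetilde O(\sqrt{\log(1/\varepsilon)})$ expected queries, and a sample with zero error takes $\widetilde O(d^{6/13})$. The hidden factors are polylogarithmic in $d$, $\kappa$ and the second moment, and do not depend on $\varepsilon$. When each query is charged for its bits of precision, we show that the optimal cost is $\widetilde\Theta(\sqrt{d\wedge\log(1/\varepsilon)})$.

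## 1 Introduction

A diffusion model generates a sample by numerically integrating an equation driven by the score of the noised data. Numerical integration biases the sample even if the score is exact. A Metropolis–Hastings (MH) step would correct such bias, but it needs a density ratio, which the model does not supply.

Lam et al. [1] write the log-ratio as a line integral of the score and pass it to a two-coin Bernoulli factory. This gives an exact Barker corrector. The factory has exponential cost, however, so the corrector must take small steps. It must also mix at every noise level, and its output is never exactly a sample from the data distribution.

This paper asks how cheaply the bias can be removed, and whether it can be removed altogether. We use two observations. First, an accept–reject decision rarely needs a precise acceptance probability, so a rigorous bracket can be refined only when necessary. Second, a failure of the predictor leaves an exponentially small trace in the score at nearby times. An exact score reveals that trace, so a few random checks can replace a fine time grid.

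We prove the following.

- An exact MH or Barker corrector for arbitrary data, at expected cost $O(\sqrt{C_\star}\log(2+C_\star))$ in place of the bound $2C_\star e^{2C_\star}$ of [1] (Theorem 3.1).
- Under the assumptions of [1, Proposition 5.1], a sampler with $\widetilde O(\sqrt{\log(1/\varepsilon)})$ expected queries, and an exact sampler with $\widetilde O(d^{6/13})$ (Theorem 5.1).
- Matching upper and lower bounds, up to polylogarithmic factors, when precision is charged (Proposition 5.2).

## 2 Background and Setup

### 2.1 Scores and the probability flow

Let $X_0\sim p_{\rm data}$ and $Z\sim\mathcal N(0,I)$ be independent in $\mathbb R^d$. Let $p_t$ be the law of $X_t=X_0+\sqrt tZ$. A query returns $s(x,t)=\nabla\log p_t(x)$. This is the oracle of [1] after rescaling space, with $t$ equal to their $\sigma^2$. We count only queries. The letters $C,c$ denote positive universal constants, and $\varphi$ is the standard normal density.

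For log-concave data, $-I/t\preceq\nabla s\preceq0$. The probability flow ODE is therefore well posed for $t>0$ and preserves the marginals $p_t$. After rescaling, we will only need it on $[1,4]$. Given $x$, put
$$y'(t)=-\tfrac12f(t),\qquad f(t)=s(y(t),t),\qquad y(4)=x,$$
$$\mu=y(1),\qquad R(x)=\sqrt d+\|s(x,4)\|.$$
If $x\sim p_4$ then $y(t)\sim p_t$. Tweedie's identity $s(X_t,t)=-\mathbb E[Z\mid X_t]/\sqrt t$, with the Jensen and Chebyshev inequalities, then gives for $q\ge2$
$$\|f(t)\|_{L^q}\le\sqrt{dq},\qquad \mathbb ER^2\le3d,\qquad \mathbb P(R>2\sqrt d)\le1/d.\tag{1}$$

### 2.2 Lazy comparisons

Let $U$ be uniform on $[0,1]$. Suppose we must decide whether $\log U\le\theta$. We have estimates $\theta_i$, independent of $U$, with $|\theta_i-\theta|\le\eta_i\to0$. A *lazy comparison* stops at the first $i$ with $|\log U-\theta_i|>\eta_i$. Its answer is always correct. Since $\log U$ has density at most one,
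$$\mathbb P(\text{the comparison goes beyond stage }i)\le2\eta_i.\tag{2}$$
This is the classical series method [2].

## 3 Adjusted Samplers with Certified Decisions

### 3.1 An exact Metropolis–Hastings corrector

Fix a state $x$, a proposal $\widetilde x$ and their proposal ratio $H$. The algorithm of [1] is valid for all data with the bound
$$C_\star=\tfrac12\langle s(\widetilde x,t)-s(x,t),\widetilde x-x\rangle+\|\widetilde x-x\|^2/t.$$
Its expected cost is at most $2C_\star e^{2C_\star}$. The cost is still $C_\star e^{C_\star}$ when the trapezoidal rule is exact and the MH ratio is one. The next theorem removes the exponential (proof in Appendix A).

**Theorem 3.1.** *For any data distribution and any $t>0$, the MH and Barker decisions for $p_t$ can be simulated exactly. Beyond the two endpoint scores, the expected number of queries is*
$$O\big(\min\{C_\star,\ \sqrt{C_\star}\log(2+C_\star)\}\big).$$

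### 3.2 Regularity of the flow and a high-order predictor

In Sections 3.2–3.4 the data are log-concave. Our main estimate says that, in $L^q$, each time derivative of the trajectory costs $\sqrt q$ rather than $\sqrt d$ (proof in Appendix B).

**Theorem 3.2.** *There is a universal $C_1\ge1$ such that, for $k\ge1$, $q\ge2$ and $t\in[1,4]$,*
$$\|f^{(k)}(t)\|\le\sqrt d\,(C_1k^2R(x))^k,\qquad \|f^{(k)}(t)\|_{L^q(p_4)}\le\sqrt d\,(C_1k^2\sqrt q)^k.$$

The predictor has an order $k\ge1$ and a resolution $\Theta\ge1$. Divide $[1,4]$ into *pieces* of length $h=3/\lceil12eC_1k\Theta\rceil$, and process them from the right, starting with $\widehat y(4)=x$. On a piece with right endpoint $t_+$, let $\Pi$ be interpolation at its $k$ Gauss–Legendre nodes. Set
$$y_0\equiv\widehat y(t_+),\qquad y_{r+1}(t)=\widehat y(t_+)+\tfrac12\int_t^{t_+}\Pi[s(y_r(\cdot),\cdot)],\qquad \widehat y=y_k.$$
This uses $O(k^3\Theta)$ queries and has the following accuracy (proof in Appendix C).

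**Lemma 3.3.** *There is a function $\mathcal E(x)$ with $\sup\|\widehat y-y\|\le\mathcal E$ and $\sup\|\widehat y'-y'\|\le k\mathcal E/h$, such that:*

*(a) if $\Theta\ge R(x)$, then $\mathcal E(x)\le C\sqrt d\,2^{-k}$;*

*(b) if $\Theta=\sqrt q$ with $q\ge2$, then $\|\mathcal E\|_{L^q(p_4)}\le C\sqrt d\,2^{-k}$.*

We call the choice $\Theta=R(x)$ the *certified predictor*.

### 3.3 An exact step that halves the noise

If $x\sim p_4$, then a draw from $\mathcal N(\mu,I)$ has law $p_2$. We can make this draw exactly without knowing $\mu$ exactly. Put $\beta=1/(2d^2)$. The next two results are proved in Appendix C.

**Lemma 3.4.** *Let $\mu_0,\mu_1,\dots$ be fixed vectors with $\|\mu_i-\mu\|\le2^{-i}\beta$. Repeatedly draw $v\sim\mathcal N(0,(1-\beta)^{-1}I)$ and a uniform $U$, until a lazy comparison shows that*
$$U\le\alpha(v):=\exp\big(\langle\mu-\mu_0,v\rangle-\tfrac\beta2(1+\|v\|^2)\big).$$
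*Then $\mu_0+v\sim\mathcal N(\mu,I)$. A vector with index greater than $i$ is needed with probability at most $C2^{-i}$.*

**Proposition 3.5.** *(a) For every $x$, one can sample $\mathcal N(\mu,I)$ exactly with a number of queries whose $L^2$ norm is $O(R(x)\log^3(2d))$.*

*(b) For each $q\ge2$ there is a step with expected cost $O(\sqrt q\log^3(2d))$ for every $x$. Its output has law $\mathcal N(\mu,I)$ for all $x$ outside a set of $p_4$-measure at most $e^{-q}$.*

### 3.4 Auditing the predictor

Proposition 3.5(a) gives exactness at a cost of about $\sqrt d$. To go lower, run the predictor with
$$k=\lceil Ad^{2/13}\rceil,\qquad\Theta=\sqrt2,$$
where $A$ is a large universal constant. Put $\widehat\mu=\widehat y(1)$. Cut each piece into $k^2$ *cells* of length $\ell=h/k^2$, and put $\Lambda=\ell\sqrt d$.

Call $x$ *regular* if $R(x)\le2\sqrt d$, $\sup\|\widehat y'\|\le C_2\sqrt d$, and $\widehat y'$ varies by at most $C_2\Lambda$ on each cell. Checking this takes one query.

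An *audit* picks an independent uniform time in each cell. It passes if the residual
$$\rho(t)=\widehat y'(t)+\tfrac12s(\widehat y(t),t)$$
has norm at most $2^{-k/2}$ at all these times. Let $\mathsf a(x)$ be the probability of passing. The predictor and the audit each cost $O(k^3)=O(d^{6/13})$ queries. An inaccurate predictor can pass, but only with very small probability (proof in Appendix D).

**Lemma 3.6.** *There are universal $C_2,A,d_0$ such that, for $d\ge d_0$ and $\eta=\|\widehat\mu-\mu\|$:*

*(a) with $p_4$-probability at least $1-2/d$, $x$ is regular, $\mathsf a(x)=1$ and $\eta\le\beta/2$;*

*(b) every regular $x$ with $\eta>\beta/2$ satisfies $\mathsf a(x)\le\frac18\exp(-2\sqrt d\,\eta-\eta^2/2)$.*

Part (b) ensures that the mass released by a mistaken audit lies below the correct density. The remaining mass can then be supplied exactly. Let $g$ be $1-3/d$ times the density of $\mathcal N(\widehat\mu,(1-\beta)^{-1}I)$ on the ball $\|z-\widehat\mu\|\le2\sqrt d$, and zero outside it. Put $K(z)=g(z)/\varphi(z-\mu)$.

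**Algorithm 1 (audited halving step).**

1. If $d<d_0$ or $x$ is not regular, use Proposition 3.5(a) and stop.
2. Draw $(v,U)$ as in Lemma 3.4. If $\|v\|\le2\sqrt d$, $U\le1-3/d$ and an audit passes, return $\widehat\mu+v$.
3. Otherwise use the certified predictor to find $\widetilde\mu$ with $\|\widetilde\mu-\mu\|\le\beta/4$.
   - (i) If $\|\widetilde\mu-\widehat\mu\|\le3\beta/4$, run the sampler of Lemma 3.4 with $\mu_0=\widehat\mu$ and certified $\mu_1,\mu_2,\dots$. Use $(v,U)$ as its first trial.
   - (ii) If not, repeatedly draw $Y\sim\mathcal N(\mu,I)$ by Proposition 3.5(a) and reject it with probability $\mathsf a(x)K(Y)$. Return the first $Y$ that is not rejected.

The coin in step 3(ii) is built from fresh audits. Appendix D gives the construction and proves the following.

**Theorem 3.7.** *For every $x$, Algorithm 1 terminates almost surely and outputs $\mathcal N(\mu,I)$. For $x\sim p_4$, its expected number of queries is $O(d^{6/13})$.*

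### 3.5 The first and last steps

At very high noise, $p_t$ is almost Gaussian. At very low noise, so is the law of $X_0$ given $X_t$. One Poisson rejection sampler handles both cases (proof in Appendix E).

**Lemma 3.8.** *Suppose $I\preceq\nabla^2F\preceq(1+\frac1{2d})I$. From any starting point $z$, one can sample exactly from the density proportional to $e^{-F}$ with $O(\log(2d+\|\nabla F(z)\|))+Q$ gradient queries. Here $\mathbb P(Q>C\log(2/\delta))\le\delta$ for all $\delta\in(0,1)$.*

## 4 Related work

**High-accuracy diffusion samplers.** Chen et al. [3] use first-order rejection sampling, which needs $\sqrt d\,\mathrm{polylog}(1/\varepsilon)$ queries in our setting, up to other logarithms. Wainwright [4] obtains logarithmic dependence on $\kappa$. Becker et al. [5] reach Wasserstein error $\varepsilon$ with $O(\sqrt d\log^{3.5}(\kappa d/\varepsilon))$ queries. Their collocation solver is the closest to our predictor; see also [6, 7]. For Gaussian data, polylogarithmic bounds are known [5, 8]. For general data, [9, 10] achieve about $\sqrt d$ queries with polylogarithmic dependence on $1/\varepsilon$, and unlike us they allow $L^2$ score error. All these bounds diverge as $\varepsilon\to0$.

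**Gradient-only samplers.** With only $\nabla\log p_{\rm data}$, high accuracy is possible with dimension dependence $d^{1/5}$ [11]. High-order conditional samplers give $C_\nu\kappa(d+\kappa+1/\varepsilon)^\nu$ queries from the mode, for every $\nu>0$ [12, 13]. Polylogarithmic dependence on $d$ is impossible with that oracle [14]. Ou and Wang [15] sample exactly with $C_d\log(1+\kappa)$ expected queries, treating $d$ as fixed.

**Borrowed tools.** Poisson rejection goes back to [16] and is used with gradients in [1, 3, 15]. Following the flow and then adding noise is the idea of restart sampling [17]. Bounding a tensor network through an acyclic orientation follows Mingo and Speicher [18]. The cumulant estimate in Lemma B.1 uses standard Appell polynomial and Poincaré arguments, and we do not claim it as new. Our lower bound hides a narrow informative region from an inexact oracle, as Xun and Price [19] do. Theirs is a range of noise levels, whereas ours is a slab in the tail of the data.

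## 5 Convergence guarantees under log-concavity

As in [1], suppose that $\log p_{\rm data}$ is $C^2$ and
$$mI\preceq-\nabla^2\log p_{\rm data}\preceq LI,\qquad 0<m\le1\le L,\tag{3}$$
with $m$ and $L$ known. Put $\kappa=L/m$ and $M_2=\mathbb E\|X_0\|^2$. The notation $\widetilde O$ hides polylogarithmic factors in $d,\kappa,M_2$ only. Set
$$T=2d/m,\qquad N=\lceil\log_2(4d^2\kappa)\rceil,\qquad\tau=2^{-N}T.$$
The sampler draws from $p_T$, halves the noise $N$ times, and then draws $X_0$ given $X_\tau$. Its guarantee is our main result (proof in Appendix E).

**Theorem 5.1.** *Assume (3).*

*(a) For every $\varepsilon\in(0,1/2)$, there is a sampler with total variation error at most $\varepsilon$ whose expected number of score queries is*
$$O\Big(N\log^3(2d)\sqrt{\log(N/\varepsilon)}+\log(2+M_2)\Big)=\widetilde O\big(\sqrt{\log(1/\varepsilon)}\big).$$
*When run with accuracy $\varepsilon\wedge\delta$, it uses $\widetilde O(\log^{9/2}(\varepsilon^{-1}\delta^{-1}))$ queries with probability at least $1-\delta$.*

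*(b) There is a sampler whose output law is exactly $p_{\rm data}$ and whose expected number of score queries is*
$$O\big(d^{6/13}\log(2d\kappa)+\log(2+M_2)\big).$$

The audits in part (b) use about $d^{2/13}$ bits of each score coordinate. To measure the role of precision, consider a *finite-precision oracle*. This is any fixed map that answers a query $(x,t,b)$, with $b\ge1$, by a vector within $2^{-b}$ of $s(x,t)$. The algorithm chooses each $b$ adaptively and must be correct for every such oracle. Sums below run over its queries (proof in Appendix F).

**Proposition 5.2.** *Let $\varepsilon\in[0,1/2)$ and $\Xi=d\wedge\log(1/\varepsilon)$.*

*(a) Under (3), error $\varepsilon$ is achievable with $\mathbb E\sum b=\widetilde O(\sqrt\Xi)$.*

*(b) Suppose $\Xi$ exceeds a universal constant. Any algorithm with error at most $\varepsilon$ on all data with $m=1/2$, $L=3/2$ and $M_2\le2d$ has $\mathbb E\sum\sqrt b\ge c\sqrt\Xi$ on some such instance.*

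Thus the square root in Theorem 5.1(a) is optimal when precision is charged and $\log(1/\varepsilon)\le d$. Also, no exact sampler limited to polylogarithmic precision can use $d^{1/2-c}$ queries.

## 6 Conclusion

Lazy decisions make exact MH corrections cheap, and they reduce the dependence on accuracy to $\sqrt{\log(1/\varepsilon)}$. Random audits then give exact samples with fewer than $\sqrt d$ queries. Like [1], we need the true score, and the end-to-end bounds need (3). Our lower bound does not cover unit-cost queries of infinite precision, and we do not claim that the exponent $6/13$ is optimal.

## References

1. K. H. Lam, T. Farghly, C. Williams, J. Yang, Y. W. Teh, A. Doucet. Metropolis-adjusted diffusion models. arXiv:2605.09654.
2. L. Devroye. *Non-Uniform Random Variate Generation*. Springer, 1986.
3. F. Chen, S. Chewi, C. Daskalakis, A. Rakhlin. High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338.
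4. M. J. Wainwright. Fast score-based sampling via log-concave reductions. arXiv:2512.24152.
5. C. Becker, T. Kargin, K. Hassibi, A. Ozdaglar, P. A. Parrilo. Elliptic sampling. arXiv:2611.18542.
6. Y. T. Lee, Z. Song, S. Vempala. Algorithmic theory of ODEs and sampling from well-conditioned logconcave densities. Preprint, 2018.
7. K. Gatmiry, S. Chen, A. Salim. High-accuracy and dimension-free sampling with diffusions. arXiv:2601.10708.
8. J. Liu. Smoothed score queries and the complexity of sampling. arXiv:2605.27769.
9. F. Chen, S. Chen, S. Chewi, J. Lu, L. Wang, M. S. Zhang. Settling the query complexity of diffusion model sampling. arXiv:2612.31494.
10. S. Wang, X. Zhang. Score accuracy and the query complexity of diffusion sampling. arXiv:2612.27482.
11. F. Chen, S. Chewi, J. Lu, M. S. Zhang. High-accuracy simulation of Picard HMC, part I. arXiv:2609.38710.
12. OpenAI. Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, github.com/openai/math, 2026.
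13. W. Guo, B. Yuan, Y. He, J. Liang, M. Tao, Y. Chen. Subpolynomial-query proximal sampling beyond log-concavity. arXiv:2611.03442.
14. H. Zhou, T. Suzuki. Towards the query complexity of sampling under strong log-concavity and log-Sobolev inequalities. arXiv:2611.05813.
15. W. Ou, X. Wang. Tight sampling complexity with stochastic gradient oracles in fixed dimensions. arXiv:2609.12590.
16. A. Beskos, O. Papaspiliopoulos, G. O. Roberts. Retrospective exact simulation of diffusion sample paths with applications. *Bernoulli*, 2006.
17. Y. Xu et al. Restart sampling for improving generative processes. NeurIPS, 2023.
18. J. Mingo, R. Speicher. Sharp bounds for sums associated to graphs of matrices. *J. Funct. Anal.*, 2012.
19. Z. Xun, E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857.
20. B. Ya. Levin. *Distribution of Zeros of Entire Functions*. AMS, 1964.
21. M. Huber. Nearly optimal Bernoulli factories for linear functions. *Combin. Probab. Comput.*, 2016.

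## A Proof of Theorem 3.1

Let $v=\widetilde x-x$ and $\xi=\langle X_0-x,v\rangle/t$. Then
$$\psi(u):=\log\frac{p_t(x+uv)}{p_t(x)}+\frac{u^2\|v\|^2}{2t}=\log\mathbb E[e^{u\xi}\mid X_t=x].$$
So $\psi$ is convex, and one query gives $\psi'(u)$. Put $\Gamma=\psi'(1)-\psi'(0)\le2C_\star$. Either decision amounts to comparing $\psi(1)=\int_0^1\psi'$, plus a known number, with a random threshold. The threshold is $\log U$ for MH and $\log(U/(1-U))$ for Barker. Both have density at most one, so (2) applies.

**Quadrature on one interval.** Call an interval of length $w$ and centre $u$ *resolved* if $[u-w,u+w]\subset[0,1]$ and
$$b:=w\big(\psi'(u+w)-\psi'(u-w)\big)\le\tfrac13.$$
Tilt the conditional law by $e^{u\xi}$, and let $M$ be the moment generating function of the centred variable $\zeta=\xi-\psi'(u)$. The numbers $\log M(\pm w)$ are nonnegative, and by convexity their sum is at most $b$. For complex $|z|\le w$,
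$$|M(z)-1|\le\mathbb E\big[e^{w|\zeta|}-1-w|\zeta|\big]\le M(w)+M(-w)-2\le e^b-1.$$
Thus $\log M$ is holomorphic and bounded by $2b$ on this disc. Its $j$-th Taylor coefficient has modulus at most $2bw^{-j}$.

For real $z$ we have $\psi'(u+z)=\psi'(u)+(\log M)'(z)$. The $n$-point Gauss rule has positive weights and is exact up to degree $2n-1$. Its error for $\int\psi'$ on a resolved interval is therefore at most
$$4b\sum_{j>2n}j2^{1-j}\le16b\,2^{-n}\le16w\Gamma2^{-n}.$$

**The partition.** Bisect $[0,1]$ until each interval is resolved or has length $2^{-n}$. Use the Gauss rule on resolved intervals and the trapezoidal rule on the others. Since $\psi'$ is monotone, the total error is at most $17\Gamma2^{-n}$.

At depth $j$, at most two intervals fail the containment condition. The values $b$ of the others sum to at most $2^{1-j}\Gamma$. Hence at most $2+\min\{2^j,6\Gamma2^{-j}\}$ intervals are unresolved at that depth. In total we visit $O(n+\sqrt\Gamma)$ intervals and make $O(n(n+\sqrt\Gamma))$ queries.

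**The decision.** Stage 0 is the trapezoidal rule on $[0,1]$, with error at most $\Gamma/2$. Stage $i\ge1$ uses $n_i=\lceil\log_2(1+\Gamma)\rceil+i$. By (2), it is reached with probability at most $C(\Gamma\wedge1)2^{-i}$. Summing the costs gives $O(\Gamma)$ for $\Gamma\le1$, and $O(\sqrt\Gamma\log(2\Gamma))$ otherwise. ∎

## B Proof of Theorem 3.2

Write $\Phi=\log p_t$, and let $\|\cdot\|_{\rm HS}$ be the Euclidean norm of a tensor. A *flattening* of an $n$-tensor is the matrix obtained by splitting its indices into two nonempty groups.

### B.1 Spatial derivatives

**Lemma B.1.** *For $t\ge1/2$ and $n\ge2$, every flattening of $\nabla^n\Phi$ has operator norm at most $6^n(n-2)!$.*

*Proof.* The case $n=2$ follows from $-I/t\preceq\nabla s\preceq0$. For $n\ge3$ we have $\nabla^n\Phi(x)=t^{-n/2}\mathsf K_n$, where $\mathsf K_n$ is the $n$-th cumulant tensor of $W=X_0/\sqrt t$ given $X_t=x$. This law is $1$-strongly log-concave, so its Poincaré constant is at most one.

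Let $\psi$ be its cumulant generating function, and let $A_n(w)=\nabla_\theta^ne^{\langle\theta,w\rangle-\psi(\theta)}|_{\theta=0}$. Then $\mathbb EA_n(W)=0$ for $n\ge1$. For symmetric $S$ we have $\nabla_w\langle A_n,S\rangle=nS[A_{n-1}]$. The Poincaré inequality and induction give
$$\mathbb E\langle A_n,S\rangle^2\le(n!)^2\|S\|_{\rm HS}^2.$$
So $B_{ab}=\mathbb E[A_a\otimes A_b]/(a!\,b!)$ has operator norm at most one. Multiplying two generating functions and taking expectations gives the power series identity
$$\psi(\theta+\theta')-\psi(\theta)-\psi(\theta')=\log\Big(1+\sum_{a,b\ge1}\langle\theta^{\otimes a},B_{ab}\theta'^{\otimes b}\rangle\Big).$$

Compare the terms of bidegree $(a,b)$. The tensor $\mathsf K_{a+b}/(a!\,b!)$ is a sum of tensor products of the $B$'s, symmetrised within each group of indices, with coefficients at most one in modulus. There is at most one product for each pair of compositions of $a$ and $b$. Symmetrisation is an orthogonal projection. Hence, with $n=a+b$, the flattening of $\mathsf K_n$ has norm at most $2^na!\,b!\le4^n(n-2)!$. Finally $t^{-n/2}\le2^{n/2}$. ∎

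In particular $\|\nabla^n\Phi\|_{\rm HS}\le\sqrt d\,6^n(n-2)!$ and $\|\Delta s\|\le C\sqrt d$. The heat equation gives $\partial_ts=\frac12\Delta s+(\nabla s)s$. Thus any piecewise smooth curve $z(t)$ on $[1,4]$ satisfies
$$\Big\|\frac{d}{dt}s(z(t),t)\Big\|\le\|s(z(t),t)\|+\|z'(t)\|+C\sqrt d.\tag{4}$$
Taking $z=y$ and applying Grönwall's inequality gives
$$\|f(t)\|+\|f'(t)\|\le CR(x).\tag{5}$$

### B.2 Time derivatives as divergences

Define the operators
$$\widetilde\partial_aF=p_t^{-1}\partial_a(p_tF),\qquad\mathcal AF=p_t^{-1}(\partial_t-\tfrac12\Delta)(p_tF)=(\partial_t-\tfrac12\Delta-s\cdot\nabla)F.$$
They commute with one another. The derivative along the flow is
$$\mathcal D=\partial_t-\tfrac12s\cdot\nabla=\mathcal A+\tfrac12\sum_a\widetilde\partial_a\partial_a.$$
For a $j$-tensor field $u$, put $\operatorname{Div}u=\sum_I\widetilde\partial_Iu_I$, where $I$ ranges over lists of $j$ indices. Subsets of $I$ below mean subsets of its positions. We need three identities:
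$$\mathcal A(FG)=F\mathcal AG+G\mathcal AF-\nabla F\cdot\nabla G,\tag{6}$$
$$\mathcal A\partial_I\Phi=\tfrac12\sum_{\emptyset\ne S\subsetneq I}\nabla\partial_S\Phi\cdot\nabla\partial_{I\setminus S}\Phi\qquad(|I|\ge1),\tag{7}$$
$$\mathcal D\widetilde\partial_IF=\widetilde\partial_I\mathcal AF+\tfrac12\sum_a\widetilde\partial_a\widetilde\partial_I\partial_aF-\tfrac12\sum_a\sum_{\emptyset\ne S\subseteq I}(-1)^{|S|}\widetilde\partial_a\widetilde\partial_{I\setminus S}\big(F\,\partial_S\partial_a\Phi\big).\tag{8}$$
Identity (6) is the product rule. Identity (7) follows by differentiating $\partial_t\Phi=\frac12\Delta\Phi+\frac12\|\nabla\Phi\|^2$. For (8), write $\partial_a=\widetilde\partial_a-s_a$ and use Leibniz's rule in the form
$$s_a\widetilde\partial_IF=\sum_{S\subseteq I}(-1)^{|S|}\widetilde\partial_{I\setminus S}(F\,\partial_Ss_a).$$

Fix a coordinate $\iota$. A *diagram* $G$ is a directed acyclic multigraph with one dangling input edge and $j\ge1$ dangling output edges. Every vertex must have at least one incoming and one outgoing edge. Let $n_v$ be the degree of vertex $v$, and let $D=\sum_vn_v$.

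Place $\nabla^{n_v}\Phi$ at each vertex, set the input index to $\iota$, and sum over the indices of internal edges. This defines a $j$-tensor field $u^G$. Give $G$ the weight
$$\omega(G)=(j-1)!\prod_v(n_v-2)!.$$
The *mass* of a linear combination $\sum c_GG$ is $\sum|c_G|\omega(G)$.

Read the vertices in topological order. Each acts as a flattening tensored with an identity, and $u^G$ is the image of a unit vector under their composition. By Lemma B.1,
$$\|u^G\|_{\rm HS}\le6^D\omega(G)/(j-1)!\qquad(t\ge1/2).\tag{9}$$

**Lemma B.2.** *(a) $\mathcal Au^G$ is a combination of diagrams with $j$ outputs and total degree $D+2$, of mass at most $D^2\omega(G)/2$.*

*(b) $\mathcal D^ks_\iota=\sum_Gc_G\operatorname{Div}u^G$, where every diagram has $j\le k$ and $D+j=2k+1$, and the mass is at most $(2k^2)^k$.*

*Proof.* (a) By (6) and (7), $\mathcal A$ either joins two distinct vertices by a new edge, or splits one vertex into two joined vertices.

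In the first case, orient the new edge by a topological order. These terms have mass at most $\omega(G)\sum_{v<v'}n_vn_{v'}$.

In the second case, the edges at the old vertex are split into two nonempty sets. We can order the sets so that the first contains an incoming edge and the second an outgoing edge. Orienting the new edge from the first to the second gives a diagram. For a vertex of degree $n$, the mass of these terms divided by $\omega(G)$ is at most
$$\frac12\sum_{i=1}^{n-1}\binom ni\frac{(i-1)!\,(n-i-1)!}{(n-2)!}=\frac{n(n-1)}2\sum_{i=1}^{n-1}\frac1{i(n-i)}\le\frac{n^2}2.$$
Adding the two cases proves (a).

(b) Since $\mathcal As_\iota=0$, we have $\mathcal Ds_\iota=\frac12\operatorname{Div}\nabla\partial_\iota\Phi$. This is the case $k=1$. For the induction, apply (8) to $\operatorname{Div}u^G$. It has three terms.

- The first is covered by (a).
- The second adds an output edge at one vertex. It has mass at most $jD\omega(G)/2$.
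- The third feeds $i=|S|$ outputs into a new vertex with one output. It has mass at most
$$\frac{\omega(G)}2\sum_{i=1}^j\binom ji\frac{(i-1)!\,(j-i)!}{(j-1)!}\le\frac{j^2}2\omega(G).$$

Every term increases $D+j$ by two and $j$ by at most one. The mass grows by a factor of at most $(D+j)^2/2$. This is at most $2k^2$ in each step up to order $k$. ∎

### B.3 Bounding one divergence

**Lemma B.3.** *For a diagram as in Lemma B.2(b) and $t\in[1,4]$,*
$$|\operatorname{Div}u^G|\le C^k(\sqrt d+\|s\|)^k\omega(G),\qquad\|\operatorname{Div}u^G\|_{L^q(p_t)}\le(C\sqrt q)^k\omega(G).$$

*Proof.* Write $u=u^G$, $\omega=\omega(G)$ and $B=\sqrt d+\|s\|$.

*Pointwise bound.* By Faà di Bruno's formula and Lemma B.1,
$$\|\nabla^ap_t/p_t\|_{\rm HS}\le(6B)^a\sum_{\pi}\prod_{P\in\pi}|P|!\le(12B)^aa!.$$
Here $\pi$ ranges over the set partitions of $\{1,\dots,a\}$, and the sum equals $\sum_r\frac{a!}{r!}\binom{a-1}{r-1}$.

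Each spatial derivative of $u$ adds an output edge at one vertex. So, for $i\le j$,
$$\|\nabla^iu\|_{\rm HS}\le6^{3k}(3k)^i\omega/(j-1)!.$$
Contracting $i$ pairs of indices costs at most $d^{i/2}$. Leibniz's rule now gives
$$|\operatorname{Div}u|\le\sum_{i=0}^j\binom ji(12B)^{j-i}(j-i)!\,d^{i/2}\,\frac{6^{3k}(3k)^i\omega}{(j-1)!}\le j(12B)^j6^{3k}e^{3k}\omega.$$

*The $L^q$ bound.* For $0<r\le1/2$ and a $j$-tensor field $F$, put
$$Q_rF=p_t^{-1}\big[(p_{t-r}F(\cdot,t-r))*\mathcal N(0,rI)\big].$$
Couple $X_t=X_{t-r}+\sqrt rZ'$ with $Z'$ an independent standard normal. Differentiating the Gaussian kernel gives
$$\operatorname{Div}Q_rF(X_t)=(-1)^jr^{-j/2}\,\mathbb E\big[\langle F(X_{t-r},t-r),\mathrm{He}_j(Z')\rangle\mid X_t\big],$$
where $\mathrm{He}_j$ is the Hermite tensor. Gaussian hypercontractivity gives $\|\langle S,\mathrm{He}_j(Z')\rangle\|_{L^q}\le q^{j/2}\sqrt{j!}\,\|S\|_{\rm HS}$ for fixed $S$. By Jensen's inequality,
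$$\|\operatorname{Div}Q_rF\|_{L^q(p_t)}\le(q/r)^{j/2}\sqrt{j!}\,\sup\|F\|_{\rm HS}.\tag{10}$$

We now express $u$ through such conditional expectations. The definition of $\mathcal A$ gives $\partial_rQ_rF=-Q_r\mathcal AF$. With $\nu=\lfloor j/2\rfloor+1\le k$, Taylor's formula about $r=1/2$ yields
$$u=\sum_{i<\nu}\frac{2^{-i}}{i!}Q_{1/2}\mathcal A^iu+\int_0^{1/2}\frac{r^{\nu-1}}{(\nu-1)!}Q_r\mathcal A^\nu u\,dr.$$
Differentiation under the integrals is justified because derivatives of diagrams grow at most polynomially and $p_t$ has exponential tails.

By (9) and Lemma B.2(a), for $i\le\nu$,
$$\|\mathcal A^iu\|_{\rm HS}\le6^{4k}(8k^2)^i\omega/(j-1)!.$$
Apply $\operatorname{Div}$ to the Taylor formula and use (10). The remainder is integrable because $\nu-1-j/2\ge-1/2$. We obtain
$$\|\operatorname{Div}u\|_{L^q(p_t)}\le C^kq^{j/2}\,\omega\,\frac{\sqrt{j!}}{(j-1)!}\max_{i\le\nu}\frac{k^{2i}}{i!}.$$
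Since $k^i/i!\le e^k$, the maximum is at most $e^kk^{j/2+1}$. For the same reason, $k^{j/2}/\sqrt{j!}\le e^{k/2}$. This proves the lemma. ∎

Finally, $f^{(k)}(t)=(\mathcal D^ks)(y(t),t)$. Combine Lemmas B.2 and B.3, and take the Euclidean norm over $\iota$. The pointwise bound of Theorem 3.2 follows from (5). The $L^q$ bound follows from $y(t)\sim p_t$ and Minkowski's inequality in $L^{q/2}$. ∎

## C Proofs for the predictor and the halving step

### C.1 Proof of Lemma 3.3

The Gauss rule integrates $\|\Pi F\|^2$ exactly. So the root mean square of $\Pi F$ on a piece $J$ is at most $\sup_J\|F\|$. Cauchy–Schwarz and the Legendre expansion then give
$$\int_J\|\Pi F\|\le h\sup_J\|F\|,\qquad\sup_J\|\Pi F\|\le k\sup_J\|F\|.\tag{11}$$
The Taylor polynomial $P$ of $f$ of degree $k-1$ satisfies $\Pi P=P$ and
$$\sup_J\|f-P\|\le e_J:=\frac{h^{k-1}}{(k-1)!}\int_J\|f^{(k)}\|.$$

Let $E_+$ be the error at $t_+$, and let $E_r=\sup_J\|y_r-y\|$. The score is $1$-Lipschitz in space for $t\ge1$, so (11) gives $E_{r+1}\le E_++\frac h2E_r+he_J$. Since $h\le1$, induction gives
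$$E_r\le(1+h)(E_++he_J)+(h/2)^r\int_J\|f\|.$$
Over the $3/h$ pieces, errors are amplified by at most $e^3$. Thus $\sup\|\widehat y-y\|\le C\mathcal E_0$, where
$$\mathcal E_0=\frac{h^k}{(k-1)!}\int_1^4\|f^{(k)}\|+(h/2)^k\int_1^4\|f\|.$$
By the second bound in (11), $\|\widehat y'-y'\|\le kE_{k-1}+(k+1)e_J\le Ck\mathcal E_0/h$. Take $\mathcal E=C\mathcal E_0$.

By Theorem 3.2 and $k!\ge(k/e)^k$, the first term of $\mathcal E_0$ is at most $3\sqrt d\,k4^{-k}$. This holds pointwise in case (a) and in $L^q$ in case (b). Since $h\Theta\le1$, the second term is at most $C\sqrt d\,2^{-k}$, by (5) and (1) respectively. ∎

### C.2 Proof of Lemma 3.4

We have $|\langle\mu-\mu_0,v\rangle|\le\beta\|v\|\le\frac\beta2(1+\|v\|^2)$, so
$$e^{-\beta(1+\|v\|^2)}\le\alpha(v)\le1.\tag{12}$$
The proposal density times $\alpha(v)$ is proportional to $\varphi(\mu_0+v-\mu)$, which proves exactness.

By Jensen's inequality, a trial is accepted with probability at least $e^{-3/2}$. By (2), it needs an index greater than $i$ with probability at most $2^{1-i}\beta\,\mathbb E\|v\|\le2^{1-i}$. Summing over the trials gives the tail bound. ∎

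### C.3 Proof of Proposition 3.5

Take orders $k_i=k_0+2i$, where $k_0=\lceil C\log(2d)\rceil$ with $C$ large. Compute each estimate only when Lemma 3.4 needs it. By the geometric tail in that lemma, the total cost has $L^2$ norm $O(\Theta k_0^3)$. With $\Theta=R(x)$, Lemma 3.3(a) supplies the required $\mu_i$. This proves (a).

For (b), let $z_i$ be the predicted endpoint with order $k_i$ and $\Theta=\sqrt q$. Lemma 3.3(b) gives
$$\Big\|\sum_{i\ge0}2^{i+1}\beta^{-1}\|z_i-\mu\|\Big\|_{L^q(p_4)}\le C\sqrt d\,\beta^{-1}2^{-k_0}\le1/e.$$
By Markov's inequality, outside a set of measure $e^{-q}$ we have $\|z_i-\mu\|\le2^{-i-1}\beta$ for all $i$.

Put $\mu_0=z_0$, and let $\mu_{i+1}$ be the projection of $z_{i+1}$ onto the ball of radius $2^{-i-1}\beta$ about $\mu_i$. For every $x$, this sequence has a limit $\mu_\infty$ with $\|\mu_i-\mu_\infty\|\le2^{-i}\beta$. So Lemma 3.4 samples $\mathcal N(\mu_\infty,I)$ at the stated cost.

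Outside the exceptional set, induction shows that each ball contains $\mu$. Projection then does not increase the distance to $\mu$, and hence $\mu_\infty=\mu$. ∎

## D Proofs for the audited step

### D.1 Proof of Lemma 3.6

Since $h\asymp1/k$,
$$\Lambda\asymp A^{-3}d^{1/26},\qquad k\asymp A^{13}\Lambda^4.\tag{13}$$
We choose $C_2$ first, then $A$, then $d_0$. In particular, we may assume that $\Lambda^2\ge\log d$ and that $\ell$ is as small as we like. The constants $C,c$ in this proof do not depend on $A$.

**Part (a).** By (1), Lemma 3.3(b) and Chebyshev's inequality, with probability at least $1-2/d$ we have $R\le2\sqrt d$ and $2k\mathcal E/h\le2^{-k/2}$. On this event $\sup\|\rho\|\le2^{-k/2}$ and $\eta\le\beta/2$. Also $\|\widehat y'+f/2\|\le1$, so (5) shows that $x$ is regular for a suitable $C_2$.

**Part (b).** Assume $\mathsf a(x)>0$, since otherwise there is nothing to prove. Regularity, (4) and Grönwall's inequality show that $s(\widehat y(t),t)$ and its time derivative have norm at most $C\sqrt d$. So $\rho$ varies by at most $C\Lambda$ on each cell. Each cell contains a passing time, and therefore $\sup\|\rho\|\le C\Lambda$.

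Call a cell *bad* if $\|\rho\|>\beta/12$ somewhere on it, and let $n$ be the number of bad cells. The drift is $(2t)^{-1}$-Lipschitz, so Grönwall's inequality gives $\eta\le2\int_1^4\|\rho\|$. Hence
$$\eta\le C\Lambda\le\sqrt d\qquad\text{and}\qquad\eta\le\beta/2+Cn\ell\Lambda.$$
Since $\eta>\beta/2$, we have $n\ge1$ and
$$2\sqrt d\,\eta+\eta^2/2\le Cn\Lambda^2.\tag{14}$$

It remains to bound the probability of passing on one bad cell. Choose $t_0$ in that cell with $\|\rho(t_0)\|>\beta/12$. Extend the polynomial $\widehat y$ from its piece to the complex disc $|z-t_0|\le2e\ell$. Markov's inequality for polynomials bounds the $i$-th derivative of $\widehat y'$ at $t_0$ by $(2/\ell)^iC_2\sqrt d$. Taylor expansion then gives $\|\widehat y'(z)\|\le C\sqrt d$ on the disc.

Let $\mathbb E_0$ be expectation under the law of $X_0$ given $X_{t_0}=\widehat y(t_0)$. This law is $\frac14$-strongly log-concave. Write $\bar x=\mathbb E_0X_0$ and $W=X_0-\bar x$. Using bilinear products for complex vectors, define
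$$\theta(z)=\frac{\widehat y(z)-\bar x}z-\frac{\widehat y(t_0)-\bar x}{t_0},$$
$$\Psi_z=\theta(z)\cdot W-\tfrac12\big(z^{-1}-t_0^{-1}\big)\big(\|W\|^2-\mathbb E_0\|W\|^2\big).$$
Tweedie's identity gives $\|\widehat y(t_0)-\bar x\|\le C\sqrt d$. So on the disc, $\|\theta(z)\|\le C\Lambda$ and $|z^{-1}-t_0^{-1}|\le C\ell$.

Put $\bar r=\mathbb E_0\|W\|\le2\sqrt d$ and $\zeta=\|W\|-\bar r$. Then
$$\|W\|^2-\mathbb E_0\|W\|^2=2\bar r\zeta+\zeta^2-\mathbb E_0\zeta^2.$$
Thus $\operatorname{Re}\Psi_z$ is a centred $C\Lambda$-Lipschitz function of $W$, plus a term bounded by $C\ell(\zeta^2+1)$. Gaussian concentration for strongly log-concave laws and Cauchy–Schwarz give
$$\mathbb E_0|e^{\Psi_z}|^2\le e^{C\Lambda^2}.$$
Consequently the function
$$G(z)=\frac{\rho(t_0)}{\|\rho(t_0)\|^2}\cdot\mathbb E_0\Big[\Big(\widehat y'(z)+\frac{X_0-\widehat y(z)}{2z}\Big)e^{\Psi_z}\Big]$$
is holomorphic on the disc. It satisfies $|G|\le e^B$ there with $B=C\Lambda^2$. We used $\Lambda^2\ge\log d$ to absorb the factor $\sqrt d/\beta$.

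For real $t$ in the cell, tilting by $e^{\Psi_t}$ gives the law of $X_0$ given $X_t=\widehat y(t)$. Hence
$$G(t)=\mathbb E_0[e^{\Psi_t}]\,\frac{\rho(t_0)\cdot\rho(t)}{\|\rho(t_0)\|^2}.$$
In particular $G(t_0)=1$, and $|G(t)|\le e^B2^{-k/2}$ at every passing time.

We use Cartan's estimate [20, Chapter I, Theorem 11] in the following form.

> If $G$ is holomorphic on $|z-t_0|\le2e\ell$, with $G(t_0)=1$ and $|G|\le e^B$, then the real points $t$ with $|t-t_0|\le\ell$ and $|G(t)|\le e^{-\lambda B}$ have total length at most $Ce^{-\lambda}\ell$.

So a bad cell passes with probability at most $Ce^{-ck/\Lambda^2}$. By independence and (13),
$$\mathsf a(x)\le\big(Ce^{-cA^{13}\Lambda^2}\big)^n.$$
For $A$ large, this and (14) prove (b). ∎

### D.2 Proof of Theorem 3.7

Step 1 is exact, so fix a regular $x$ and $d\ge d_0$. Whether case (i) or case (ii) applies in step 3 depends only on $x$.

**Case (i).** Here $\eta\le\beta$, so Lemma 3.4 applies. If step 2 returns, then (12) gives $U\le1-3/d\le\alpha(v)$. The first trial would therefore have been accepted anyway. So the output always coincides with that of the sampler in Lemma 3.4.

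**Case (ii).** Here $\eta>\beta/2$. On the support of $g$,
$$g(z)\le(1-3/d)e^{1/d}\varphi(z-\widehat\mu)\le\varphi(z-\widehat\mu).$$
Hence $K\le\exp(2\sqrt d\,\eta+\eta^2/2)$, and Lemma 3.6(b) gives $\mathsf aK\le1/8$.

Step 2 contributes the subprobability density $\mathsf ag$. Step 3 is reached with probability $1-\mathsf a\int g$, and it then outputs the density
$$\frac{\varphi(\cdot-\mu)-\mathsf ag}{1-\mathsf a\int g}.$$
The two contributions add up to $\varphi(\cdot-\mu)$. The loop has at most $8/7$ rounds on average.

**The coin.** Suppose $K(Y)>0$. The only unknown term in $\log K(Y)$ is $\|Y-\mu\|^2/2$. A certified predictor of order $O(i+\log(2d+\|Y-\widetilde\mu\|))$ finds it to within $2^{-i}$. So we can compute some $\bar K\in[K,4K]$, and flip a $K/\bar K$-coin by lazy comparison. Averaged over $Y$, this costs $O(\sqrt d\log^3d)$ queries.

It remains to flip an independent $\bar K\mathsf a$-coin; we reject if both coins succeed. We use Huber's linear Bernoulli factory [21]. Given $\bar K>1$ with $\bar K\mathsf a\le1/2$, it produces an exact $\bar K\mathsf a$-coin from $O(\bar K)$ independent $\mathsf a$-coins on average. For $\bar K\le1$, one $\mathsf a$-coin suffices. Audits are $\mathsf a$-coins, and $\mathbb E\bar K\le4\int g\le4$. So the coin costs $O(1)$ audits on average.

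**Total cost.** For every $x$, the expected cost is $O(k^3+R(x)\log^3(2d))$, which also proves termination. By (1) and Cauchy–Schwarz, the $x$ excluded in Lemma 3.6(a) contribute $O(k^3+\log^3d)$.

For all other $x$, case (i) applies and the audit always passes. Step 3 is then reached with probability $O(1/d)$. The cost of the sampler used there has $L^2$ norm $O(\sqrt d\log^3d)$, so by Cauchy–Schwarz it contributes $O(\log^3d)$. The total is $O(k^3)=O(d^{6/13})$. ∎

## E Convergence analysis

### E.1 Proof of Lemma 3.8

Put $\gamma=1/(2d)$. The update $z\leftarrow z-\nabla F(z)$ at least halves the gradient norm. Apply it until $\|\nabla F(z)\|\le\sqrt\gamma$. Then propose $z+v$ with $v\sim\mathcal N(0,(1-\gamma)^{-1}I)$, and put
$$\phi(u)=\langle\nabla F(z+uv),v\rangle-u\|v\|^2+\tfrac12(1+\gamma\|v\|^2).$$
The Hessian bounds give $0\le\phi\le B:=1+2\gamma\|v\|^2$ on $[0,1]$.

Draw a unit-rate Poisson process on $[0,1]\times[0,B]$, and accept if no point lies below the graph of $\phi$. This takes one query per point. The acceptance probability is
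$$e^{-\int_0^1\phi}=\exp\big(-F(z+v)+F(z)+\tfrac{1-\gamma}2\|v\|^2-\tfrac12\big),$$
so the first accepted proposal has the required law.

Since $\mathbb EB\le3$, each trial succeeds with probability at least $e^{-3}$. Moreover, $B$ is at most $1+2\chi_d^2/d$, so the number of points in a trial has a uniformly bounded exponential moment. A Chernoff bound over the first $\lceil e^3\log(2/\delta)\rceil$ trials gives the tail of $Q$. ∎

### E.2 Proof of Theorem 5.1

**First step.** The Brascamp–Lieb inequality gives $\operatorname{Cov}(X_0\mid X_T)\preceq(m+1/T)^{-1}I$. Therefore
$$(T+1/m)^{-1}I\preceq-\nabla^2\log p_T\preceq T^{-1}I.$$
The ratio of these bounds is $1+1/(2d)$, so Lemma 3.8 applies after rescaling. Start it at zero. The score has mean zero and is $1/T$-Lipschitz, so $\|s(0,T)\|\le\mathbb E\|X_T\|/T$. The rescaled gradient thus has norm at most $\sqrt{2d+M_2}$. We obtain an exact sample of $p_T$ at expected cost $O(\log(2d+M_2))$.

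**Halving steps.** At level $t$, multiply space by $2/\sqrt t$. The data remain log-concave and the level becomes $4$. A draw from $\mathcal N(\mu,I)$, scaled back, turns a sample of $p_t$ into a sample of $p_{t/2}$.

**Last step.** Let $V=-\log p_{\rm data}$. Given $X_\tau=w$, the potential of $X_0$ is $V(z)+\|z-w\|^2/(2\tau)$. Since $\tau L\le1/(2d)$, Lemma 3.8 again applies after rescaling. Start it at $w$. Integration by parts gives $\mathbb E\|\nabla V(X_0)\|^2\le Ld$. So for $w\sim p_\tau$, the rescaled gradient satisfies
$$\mathbb E\sqrt\tau\|\nabla V(w)\|\le\sqrt{\tau Ld}+\tau L\sqrt d\le2.$$
The output has law $p_{\rm data}$, and the expected cost is at most $Q_0=C\log(2d)$.

**Part (b).** Use Algorithm 1 at each of the $N$ levels. Every intermediate law is exact, so Theorem 3.7 applies at each level. Add the costs.

**Part (a).** Use Proposition 3.5(b) with $q=\log(2N/\varepsilon)\ge2$. Cap the last step at $2Q_0/\varepsilon$ queries, and return its input if it needs more.

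Couple the sampler with the exact chain until that chain enters an exceptional set. This happens with probability at most $Ne^{-q}=\varepsilon/2$. For the exact chain, the cap is exceeded with probability at most $\varepsilon/2$, by Markov's inequality. So the total variation error is at most $\varepsilon$.

The halving steps cost $O(N\sqrt q\log^3(2d))$ in expectation. The last step costs at most $Q_0+(\varepsilon/2)(2Q_0/\varepsilon)=2Q_0$. This gives the expected bound.

Finally, replace $\varepsilon$ by $\varepsilon\wedge\delta$. With probability at least $1-\delta$, three things hold:

- the coupling succeeds;
- all refinement indices are at most $I=O(\log(N/\delta))$;
- the first and last steps cost $O(\log((2d+M_2)/\delta))$.

Each level then costs $O(\sqrt q\,I(k_0+I)^3)$, which gives the high-probability bound. ∎

## F Proof of Proposition 5.2

### F.1 Upper bound

Use the sampler of Theorem 5.1(a) if $\log(1/\varepsilon)\le d$. Otherwise use Proposition 3.5(a) at every level, which gives an exact sampler with $\widetilde O(\sqrt d)$ expected queries. We check the precision that each component needs.

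Score errors of size $\xi$ add $h\xi/2$ to the recurrence in Appendix C.1, and hence $O(\xi)$ to the endpoint error. So $\xi=2^{-k}$ suffices at order $k$. The value $R(x)$ is needed only up to a constant factor.

In Lemma 3.8, run gradient descent with errors $\xi\le\sqrt\gamma/10$. Each step maps the gradient norm $r$ to at most $r/2+3\xi/2$. Stop when the computed norm is at most $\sqrt\gamma/2$. Then compare each Poisson point with $\phi$ lazily. At gradient error $\xi$, a comparison is undecided with probability at most $2\xi\|v\|/B\le\xi\sqrt d$.

All rescaling factors are polynomial in $d\kappa$. So every query has $b=O(\log(2d\kappa)+i)$, where $i$ is a refinement index with a geometric tail. This multiplies the expected cost by $O(\log(2d\kappa))$. ∎

### F.2 Lower bound

**The instances.** Fix a smooth nonincreasing function $G$ with $G=1$ on $(-\infty,-w]$, $G=1/16$ on $[w,\infty)$, and $|(\log G)''|\le1/2$. Here $w$ is a universal constant. Put $\lambda=\sqrt\Xi/5$, which we may assume is large. For a unit vector $u$ and $a\in[\lambda/4,3\lambda/4]$, let
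$$p_{u,a}(x)\propto\varphi(x)\,G(\langle u,x\rangle-a).$$
The normalising constant is at least $1/2$. So these laws, and $\varphi$ itself, belong to the stated class.

Let $\theta=\langle u,x\rangle/(1+t)$ and $\sigma^2=t/(1+t)\le1$. The scores of $p_{u,a}$ and $\varphi$ at $(x,t)$ differ by
$$\frac u{1+t}\,\frac{\mathbb EG'(\theta-a+\sigma Z_1)}{\mathbb EG(\theta-a+\sigma Z_1)}.$$
This has norm at most $C\exp(-(|\theta-a|-w)_+^2/2)$. For a universal $C_3$, it is at most $2^{-b}$ whenever $|\theta-a|>C_3\sqrt b$. Let the oracle for $p_{u,a}$ return the score of $\varphi$ in that case, and the true score otherwise.

**The test sets.** Define
$$S_u=\big\{x:\|x\|\ge\sqrt d/2,\ \langle u,x\rangle\ge2\lambda\|x\|/\sqrt d\big\},\qquad\pi_0=\mathbb P\big(Z_1/\|Z\|\ge2\lambda/\sqrt d\big).$$
On $S_u$ we have $\langle u,x\rangle\ge\lambda\ge a+w$. Hence $p_{u,a}(S_u)\le\pi_0/8$.

The event defining $\pi_0$ holds if $Z_1\ge6\lambda$ and $\sum_{i>1}Z_i^2\le2d$. So, for large $\lambda$,
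$$\pi_0\ge\tfrac12\mathbb P(Z_1\ge6\lambda)>8e^{-25\lambda^2}\ge8\varepsilon.\tag{15}$$

**The coupling.** Run the algorithm on $\varphi$ with exact answers. Let $Y$ be its output and $\Sigma=\sum\sqrt b$. Suppose that $\mathbb E\Sigma\le\lambda/(32C_3)$. By Markov's inequality and accuracy on $\varphi$, with probability at least $1/2$ we have both
$$\Sigma\le\lambda/(8C_3)\qquad\text{and}\qquad\|Y\|\ge\sqrt d/2.$$

Fix such a run, and choose $u$ and $a$ uniformly and independently. Then $Y\in S_u$ with probability $\pi_0$. For each $u$, the probability over $a$ that some query has $|\theta-a|\le C_3\sqrt b$ is at most $4C_3\Sigma/\lambda\le1/2$. If no query does, the run on $p_{u,a}$ with the same randomness is identical.

So, on average over $(u,a)$, the algorithm run on $p_{u,a}$ outputs a point of $S_u$ with probability at least $\pi_0/4$. Accuracy forces $\varepsilon\ge\pi_0/4-\pi_0/8=\pi_0/8$, which contradicts (15). ∎
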